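# Exact Limits of Bias Reduction in Polynomial-Time Sparse Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Concave penalties remove bias only from signals that are strong enough. We determine how much bias any efficient method can remove. In linear regression with $s$ nonzero coefficients among $p$, let $\kappa$ bound the restricted eigenvalue of the design from below, and let $G$ be the distribution of the nonzero absolute coefficients in units of $\lambda_*=\sigma\sqrt{(2/n)\log(p/s)}$. We prove that the sorted minimax concave penalty (MCP), with a data-driven concavity, asymptotically attains the prediction loss $R(G,\kappa)s\lambda_*^2$, where

$$R(G,\kappa)=\inf_{0<c<\kappa}\frac{\int a(1-ca)_+\,G(da)}{1-c/\kappa}.$$

We then prove that for every $G$ and $\kappa$, no polynomial-time estimator improves this constant in the local minimax sense. The lower bound assumes that a sparse PCA problem is hard with nearly linear sample size, which we show follows from the hardness of noisy sparse phase retrieval. As consequences, the polynomial-time minimax prediction risk is $(2/\kappa)\sigma^2s\log(p/s)/n$, and the sharp signal threshold for the oracle rate is $\lambda_*/\kappa$. The bounds meet because the concavity of the MCP is the Lagrange multiplier in the problem of hiding a signal in a correlated design.

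## 1 Introduction

This paper has two aims. The first is to find, with its exact constant, the smallest error that a polynomial-time estimator can guarantee in sparse regression under the restricted eigenvalue (RE) condition, as a function of the strengths of the signals. The second is to show that a sorted concave penalty attains it.

We observe

$$y=X\beta+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I_n), \tag{1.1}$$

where $X=(x_1,\dots,x_p)\in\mathbb R^{n\times p}$ satisfies $\|x_j\|_2^2\le n$, the vector $\beta$ has $s$ nonzero entries, and $\sigma$ is known.

The RE condition of Bickel, Ritov and Tsybakov [4] suffices for the Slope [5] to reach the rate $\sigma^2s\log(p/s)/n$ [3]. For independent Gaussian designs, Su and Candès [23] showed that the Slope also attains the minimax constant 2. For correlated designs, Bellec [2] showed that the bias of the Lasso at large signals grows as the compatibility constant decreases. Concave penalties such as the SCAD [10] and the MCP [25] were designed to remove such bias, and Ndaoud [17] obtained optimal rates for strong signals by iterative thresholding under restricted isometry.

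Feng and Zhang [11] combined concavity with sorting. Under an RE condition alone, they proved an error bound of order $\sigma^2\{s+s_1\log(p/s)\}/n$, where $s_1$ counts the weak signals. Their theory requires the concavity to stay below the restricted eigenvalue $\kappa$, so a coefficient counts as strong only above a multiple of $\lambda_*/\kappa$. This leaves open whether the restriction belongs to the proof, to penalized least squares, or to all efficient methods. It also leaves open which penalty and concavity are best for a mixture of weak and strong signals.

These questions are partly computational, since best subset selection has prediction error $O(\sigma^2s\log(p/s)/n)$ for every design [19]. Zhang, Wainwright and Jordan [26] showed under a complexity assumption that efficient estimators with sparse output cannot avoid a dependence on the RE, up to a small power of $s$. Gao and Aragam [12] carried this over to variable selection, and Lin, Mirrokni and Woodruff [15] proved a related barrier for the size of the fitted model. Closest to our lower bound, Kelner et al. [13] and Buhai, Ding and Tiegel [8] reduced sparse PCA with a negative spike to regression with a vanishing restricted eigenvalue. These results concern orders of magnitude. They do not determine the risk at a fixed $\kappa$, or its dependence on signal strength.

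We answer both questions. The exact constant is $R(G,\kappa)$ for prediction and $R(G,\kappa)/\kappa$ for squared $\ell_2$ loss, and the sorted MCP attains both. For prediction, a single estimator does so without knowing $s$, $G$ or $\kappa$, given any positive lower bound for $\kappa$. The upper bounds are unconditional and nonasymptotic. The lower bound is conditional on Hypothesis H in Section 4. It applies to all polynomial-time estimators, sparse or not, at every sparsity $s=p^{\alpha+o(1)}$ with $0<\alpha<1$.

Section 2 gives a basic inequality for the sorted MCP and a dual formula for $R$. Section 3 gives the upper bounds, and Section 4 the lower bound and its consequences. The Appendix contains the proofs.

**Notation:** We write $\mathcal S=\mathrm{supp}(\beta)$, $\|u\|_X=\|Xu\|_2/\sqrt n$ and $\lambda_*=\sigma\sqrt{(2/n)\log(p/s)}$, with $1\le s<p$. The $j$-th largest absolute entry of $u$ is $u_j^\#$. The indicator vector of a set $A$ is $1_A$, and $\delta_a$ is the unit mass at $a$. The one-sided derivative of $f$ at $b$ in direction $u$ is $f'(b;u)$.

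## 2 Penalty functions and signal profiles

### 2.1 The sorted MCP

The MCP with concavity $c>0$ is $\rho(x;\lambda)=\int_0^{|x|}(\lambda-cu)_+\,du$. For $0<\eta\le1/4$ we use the sorted penalty

$$\mathrm{Pen}(b)=\sum_{j=1}^p\rho(b_j^\#;\lambda_j),\qquad \lambda_j=\frac{\sigma}{(1-\eta)^2}\sqrt{\frac2n\log\frac{2p}{\eta j}}. \tag{2.1}$$

By Proposition 2 of [11], $\mathrm{Pen}_+(b)=\mathrm{Pen}(b)+c\|b\|_2^2/2$ is convex. Let $b^0$ be a Slope estimator, that is, a minimizer of $\|y-Xb\|_2^2/(2n)+\sum_j\lambda_jb_j^\#$. We iterate the local convex approximation of [11]:

$$b^t\in\arg\min_b\Big\{\|y-Xb\|_2^2/(2n)+\mathrm{Pen}_+(b)-c\,b^Tb^{t-1}\Big\}. \tag{2.2}$$

Our analysis starts from a scalar inequality. If $q$ is a subgradient at $b$ of $\rho_+(x;\lambda)=\rho(x;\lambda)+cx^2/2$, then for all real $a$,

$$(a-b)(q-ca)\le |a|(\lambda-c|a|)_+-\lambda|b|\,I\{a=0\}. \tag{2.3}$$

The following lemma extends it to the sorted penalty. Put $\Omega(h)=\sum_{j\le p-s}\lambda_{s+j}(h_{\mathcal S^c})_j^\#$.

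**Lemma 1.** *Inequality (2.3) holds. For all $b\in\mathbb R^p$ and $h=b-\beta$,*

$$\mathrm{Pen}_+'(b;-h)+c\beta^Th\le D-\Omega(h),\qquad D=\sum_{j\in\mathcal S}|\beta_j|(\lambda_s-c|\beta_j|)_++\frac{4\sigma^2s}{cn}.$$

### 2.2 The risk of a signal profile

The *profile* of $\beta$ is $G_\beta=s^{-1}\sum_{j\in\mathcal S}\delta_{|\beta_j|/\lambda_*}$. We regard profiles as probability measures on $[0,\infty]$ with the weak topology. The function $f_c(a)=a(1-ca)_+$, with $f_c(\infty)=0$, is bounded and continuous there. Define

$$R(G,\kappa)=\inf_{0<c<\kappa}\ (1-c/\kappa)^{-1}\int f_c\,dG. \tag{2.4}$$

This is upper semicontinuous in $(G,\kappa)$. Taking $c=\kappa/2$ gives $R(G,\kappa)\le1/\kappa$.

Call a measure $H$ *admissible* if $0\le H\le G$, if $H$ is concentrated on a bounded subset of $(0,\infty)$, and if

$$\kappa\int a^2\,dH\le\int a\,dH. \tag{2.5}$$

**Proposition 1.** *$R(G,\kappa)=\sup\{\int a\,dH: H\text{ admissible}\}$.*

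Condition (2.5) has a geometric meaning. If $u$ is a part of the signal with $\kappa\|u\|_2^2<\lambda_*\|u\|_1$, there is a covariance matrix $\Sigma\succeq\kappa I$ with $\Sigma u=\lambda_*\,\mathrm{sgn}(u)$. The marginal covariances produced by $u$ then sit at the noise level, while its contribution to the mean response is $u^T\Sigma u=\lambda_*\|u\|_1$. Section 4 shows that such a part can be hidden from efficient estimators.

For equal signals, Proposition 1 gives $R(\delta_a,\kappa)=a\,I\{a\le1/\kappa\}$. In a mixture, weak signals can conceal strong ones. For example, $G=(8/9)\delta_{1/(2\kappa)}+(1/9)\delta_{2/\kappa}$ is itself admissible, although a ninth of its coefficients are twice the threshold $1/\kappa$.

## 3 Properties of the sorted MCP

### 3.1 The restricted eigenvalue condition

We use a sorted RE condition of the type in [3, 11]. Let

$$\|u_{\mathcal S^c}\|_\#=\sum_{j\le p-s}w_j(u_{\mathcal S^c})_j^\#,\qquad w_j^2=\frac{\log\{ep/(s+j)\}}{\log(ep/s)}.$$

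Let $\Theta(\kappa,\xi)$ be the set of pairs $(X,\beta)$ in (1.1) such that

$$\|u_{\mathcal S^c}\|_\#\le\xi\sqrt s\,\|u\|_2\quad\Longrightarrow\quad\|u\|_X^2\ge\kappa\|u\|_2^2. \tag{3.1}$$

The column normalization forces $\kappa\le1$. No upper sparse eigenvalue is restricted.

### 3.2 Error bounds

**Theorem 1.** *Let $(X,\beta)\in\Theta(\kappa,\xi)$ and $\theta=c/\kappa\in(0,1)$. Suppose $\xi\ge4/\{\eta\sqrt\theta(1-\theta)\}$. With probability at least $1-2e^{-s/2}$, the errors $h^t=b^t-\beta$ satisfy, for all $t\ge0$,*

$$\max\big(\|h^t\|_X,\sqrt\kappa\|h^t\|_2\big)\le\Big\{\frac{\sum_j|\beta_j|(\lambda_s-c|\beta_j|)_+}{1-\theta}\Big\}^{1/2}+\frac{7\sigma\sqrt{s/n}}{(1-\theta)\sqrt c}+4\theta^t\lambda_s\sqrt{s/\kappa}. \tag{3.2}$$

For fixed $c,\kappa,\eta$, the last term is $O(\sigma\sqrt{s/n})$ after $O(\log\log p)$ convex steps. The sharp leading constant requires the following noise bound, which holds for every design.

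**Lemma 2.** *With probability at least $1-2e^{-s/2}$, for all $h\in\mathbb R^p$,*

$$\varepsilon^TXh/n\le(1-\eta)\Omega(h)+5\sigma\sqrt{s/n}\,\|h\|_X.$$

The use of a term in $\|h\|_X$ comes from [3]. Our proof combines the Khatri–Šidák inequality with Gaussian isoperimetry, a device familiar from discrepancy theory [20].

### 3.3 Choice of the concavity

The best concavity depends on $G_\beta$ and $\kappa$. We select it by the classical splitting of a Gaussian observation into two [18].

Fix $\epsilon\in(0,1)$ and $\kappa_0\in(0,1]$. Set $\eta=\epsilon/20$, $M=\lceil4/(\epsilon\kappa_0)\rceil$ and $t=\lceil\epsilon^{-1}\log\log(2p/\eta)\rceil$. Draw $g\sim N(0,I_n)$ and form the independent responses $y'=y+\eta\sigma g$ and $y''=y-\sigma g/\eta$. For each $c\in\{1/M,2/M,\dots,1\}$, compute $b^t$ from $y'$, using the noise level $\sigma\sqrt{1+\eta^2}$ in (2.1). Let $\widehat\beta$ minimize $\|y''-Xb\|_2$ among these $M$ candidates.

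**Theorem 2.** *There is $C=C(\epsilon,\kappa_0)$ with the following property. If $(X,\beta)\in\Theta(\kappa,\xi)$ with $\kappa\ge\kappa_0$, $\xi\ge C$ and $p/s\ge C$, then with probability at least $1-(M+2)e^{-s/2}$,*

$$\|\widehat\beta-\beta\|_X^2\le(1+\epsilon)\,R\big(G_\beta,(1-\epsilon)\kappa\big)\,s\lambda_*^2+C\sigma^2s/n. \tag{3.3}$$

## 4 Optimality in polynomial time

Throughout this section $p\to\infty$ and

$$\frac{\log s}{\log p}\to\alpha\in(0,1),\qquad\frac{s\log p}{n}\to0,\qquad n\le p^{O(1)}. \tag{4.1}$$

Algorithms may be randomized and nonuniform. As is customary in reductions between Gaussian models, we ignore rounding, so real numbers and draws from explicit distributions are treated as exact.

### 4.1 The hardness hypothesis

Let $d=k\lceil k^\delta\rceil$, let $V$ be a uniformly random $k$-subset of $\{1,\dots,d\}$, and put $v=1_V/\sqrt k$. In our sparse PCA problem one observes $N=\lceil k\log^2k\rceil$ independent vectors from each of the two laws

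$$N\big(0,I_d+(\phi_--1)vv^T\big),\qquad N\big(0,I_d+(\phi_+-1)vv^T\big). \tag{4.2}$$

**Hypothesis H.** *For all fixed $\delta>0$ and $0<\phi_-<1<\phi_+$, every polynomial-time algorithm recovers $V$ exactly with probability tending to zero as $k\to\infty$.*

The known efficient methods for sparse PCA and sparse phase retrieval need about $\min(d,k^2)$ samples, and this is conjectured to be necessary [1, 7, 8]. Hypothesis H only excludes success with a nearly linear number of samples. We do not derive it from the planted clique conjecture. The next proposition supports it for exactly the prior and dimensions used here.

**Proposition 2.** *(i) Hypothesis H holds if, for every $\delta>0$, every polynomial-time algorithm recovers $V$ with probability $o(1)$ from $\lceil k\log^3k\rceil$ phase retrieval measurements $(A_i,|A_i^Tv|+g_i)$, where $A_i\sim N(0,I_d)$ and $g_i\sim N(0,1)$ are independent.*

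*(ii) If $D_0^4N=o(\min(d,k^2))$, every polynomial $f$ of degree at most $D_0$ in the data (4.2) satisfies*

$$\mathbb E\big(f-I\{1\in V\}\big)^2\ge k/d-(1+o(1))(k/d)^2.$$

The right-hand side in (ii) is asymptotically the error of the best constant estimator.

### 4.2 The exact risk

**Theorem 3.** *Assume Hypothesis H and (4.1). Fix $\kappa\in(0,1)$, $\xi>0$, a probability measure $G$ on $[0,\infty]$, a neighborhood $\mathcal U$ of $G$, and $R'<R(G,\kappa)$. Every polynomial-time estimator $\widehat\beta$ satisfies*

$$\sup_{(X,\beta)\in\Theta(\kappa,\xi),\ G_\beta\in\mathcal U}\mathbb P\Big\{\min\big(\|\widehat\beta-\beta\|_X^2,\ \kappa\|\widehat\beta-\beta\|_2^2\big)>R's\lambda_*^2\Big\}\to1.$$

The estimator may know $s,\sigma,\kappa$ and $G$. If Hypothesis H is assumed for only one value of $\delta$, however large, the proof gives the same conclusion for all sufficiently small $\alpha$.

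Say that $r$ is *achievable* at $(G,\kappa)$ for a given loss if, for some $\xi$ and $\mathcal U$, a polynomial-time estimator has loss at most $rs\lambda_*^2$ with probability tending to one, uniformly over the class in Theorem 3. Our main result follows.

**Theorem 4.** *Assume Hypothesis H and (4.1). For every $G$ and every $\kappa\in(0,1)$, the infimum of the achievable constants is $R(G,\kappa)$ for the loss $\|\widehat\beta-\beta\|_X^2$, and $R(G,\kappa)/\kappa$ for the loss $\|\widehat\beta-\beta\|_2^2$. The sorted MCP achieves every larger constant. For prediction, the adaptive estimator of Theorem 2 does so.*

**Corollary 1.** *Under the same assumptions, the following hold, with $\xi$ sufficiently large in the upper bounds.*

*(i) Over all $s$-sparse vectors, the infimum of the achievable constants is $1/\kappa$ for prediction and $1/\kappa^2$ for squared $\ell_2$ loss.*

*(ii) Restrict $\beta$ by $\min_{j\in\mathcal S}|\beta_j|\ge a\lambda_*$. If $a>1/\kappa$, the sorted MCP has both losses $O_P(\sigma^2s/n)$, and thresholding it recovers $\mathcal S$ up to $o_P(s)$ errors. If $a<1/\kappa$, no polynomial-time estimator has either loss uniformly $o_P(s\lambda_*^2)$. In that case, for every $\epsilon>0$, any polynomial-time selection of $O(s)$ variables contains at most $\epsilon s$ members of $\mathcal S$, with probability tending to one in the worst case.*

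Thus the signal threshold $\lambda_*/\kappa$, which in [11] reflects the restriction $c<\kappa$, is the limit for all efficient methods under Hypothesis H.

### 4.3 Least favorable designs

Take $\sigma=1$, $n_0=\min(n,\lceil s\log^{3/2}p\rceil)$ and $\lambda_0=\sqrt{(2/n_0)\log(p/s)}$. Fix $m\ge1$, $a\in(0,\infty)^m$, $\gamma\in(0,1)$, $\varrho\in(0,1/m)$, and a positive definite matrix $Q$ with $Qa=\gamma\mathbf 1$.

For an integer $K$, take $m$ disjoint blocks of $K+p_1$ columns each, where $p_1=\lfloor p/(2m)\rfloor$. In block $r$ choose a uniformly random $K$-subset $\mathcal S_r$, independently over $r$. Let $\mathcal S'=\bigcup_r\mathcal S_r$, and let $U$ be the $p\times m$ matrix with columns $1_{\mathcal S_r}/\sqrt K$. Define

$$\Sigma=I_p+U(Q-I_m)U^T,\qquad\beta'=\lambda_0\sqrt K\,Ua, \tag{4.3}$$

so that $\Sigma\beta'=\gamma\lambda_01_{\mathcal S'}$. Let $X$ have $n_0$ independent $N(0,\Sigma)$ rows, and let $y=X\beta'+\varepsilon$.

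**Proposition 3.** *Assume Hypothesis H and (4.1). There is $K=(\varrho+o(1))s$ such that, in this model, every set $J$ of size $O(s)$ computed from $(X,y)$ in polynomial time satisfies $|J\cap\mathcal S'|=o_P(s)$.*

The reduction makes every column of a sparse PCA instance correlated with $y$, just below the level $\lambda_0$. For the columns in $V$, this produces the signal. The other columns are few enough to pass for null variables that are correlated with $y$ by chance. The rejection sampling and random rotations in our reductions are adapted from [16, 6, 7].

The covariance (4.3) has bounded condition number. When $n>n_0$ we rescale the design and append zero rows. The hard design therefore has independent Gaussian rows only for $n\le\lceil s\log^{3/2}p\rceil$.

## A Appendix

We first prove the results of Sections 2 and 3. Proposition 3, Theorems 3 and 4, Corollary 1 and Proposition 2 follow.

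**Proof of Lemma 1.** The subgradient is $q=\mathrm{sgn}(b)\max(\lambda,c|b|)$ for $b\ne0$, and $|q|\le\lambda$ for $b=0$. This gives (2.3) for $a=0$. By symmetry, let $a>0$.

If $ca\ge\lambda$, then $ca$ is the derivative of $\rho_+$ at $a$, and convexity gives $(a-b)(q-ca)\le0$. If $ca<\lambda$, the product is negative for $b<0$ and for $b>a$. For $0\le b\le a$ we have $q\le\lambda$, so the product is at most $a(\lambda-ca)$. This proves (2.3).

For all sufficiently small $u>0$, a single permutation $\pi$ gives the ranks of the numbers $|b_j-uh_j|$. It also gives valid ranks at $u=0$. Hence

$$\mathrm{Pen}_+'(b;-h)=\sum_jq_j(\beta_j-b_j),\qquad q_j\in\partial\rho_+(b_j;\lambda_{\pi(j)}). \tag{A.1}$$

Apply (2.3) to each coordinate. The $i$-th largest entry outside $\mathcal S$ has rank at most $s+i$, so these coordinates contribute at most $-\Omega(h)$.

The function $\lambda\mapsto|a|(\lambda-c|a|)_+$ is nondecreasing, with derivative at most $\lambda/c$. Replacing $\lambda_{\pi(j)}$ by $\lambda_s$ on $\mathcal S$ therefore costs at most

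$$\sum_{i\le s}\frac{\lambda_i^2-\lambda_s^2}{2c}=\frac{\sigma^2\log(s^s/s!)}{(1-\eta)^4cn}\le\frac{4\sigma^2s}{cn}.\qquad\square$$

**Proof of Proposition 1.** For admissible $H$,

$$\int f_c\,dG\ge\int(a-ca^2)\,dH\ge(1-c/\kappa)\int a\,dH.$$

For the reverse inequality, put $\psi(T)=\int_{(0,T]}a(1-\kappa a)\,dG$. If $\psi\ge0$ everywhere, the restriction of $G$ to each $(0,T]$ is admissible. Letting $c\to0$ in (2.4) gives $R\le\int_{(0,\infty)}a\,dG$, as required.

Otherwise let $T=\inf\{x:\psi(x)<0\}\ge1/\kappa$. Then $\psi(T-)\ge0\ge\psi(T)$.

If $T>1/\kappa$, let $H$ be the restriction of $G$ to $(0,T)$, together with the fraction of the atom at $T$ that gives equality in (2.5). Both inequalities above are then equalities for $c=1/T$.

If $T=1/\kappa$, then $G$ has no mass on $(0,1/\kappa)$. For $a\ge1/\kappa$ we have $f_c(a)/(1-c/\kappa)\le aI\{a<1/c\}$. Letting $c\uparrow\kappa$ gives $R\le G\{1/\kappa\}/\kappa$, which the atom at $1/\kappa$ attains. $\square$

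**Proof of Lemma 2.** Let $P$ be the projection onto the span of the columns in $\mathcal S$. For $j\notin\mathcal S$ and $z\in\mathbb R^n$, put

$$\zeta_j(z)=x_j^T(I-P)z/\sqrt n,\qquad\psi_j(z)=\exp\{(1-\eta)\zeta_j(z)^2/2\}.$$

With $B=2p/\sqrt\eta$, consider the set

$$\mathcal K=\Big\{z:\ \sum_j\psi_j(z)\le B,\ \ \max_j\psi_j(z)\le B/s\Big\}.$$

For standard Gaussian $z$ we have $\mathbb E\psi_j\le\eta^{-1/2}$. The first constraint thus defines a symmetric convex set of probability at least $1/2$. The second defines at most $p$ symmetric slabs, each of probability at least $1-s/B\ge1-s/(4p)$.

A symmetric convex set and a symmetric slab are positively correlated under a centered Gaussian law [14, 22]. Hence $\mathbb P(z\in\mathcal K)\ge e^{-s/3}/2$. By Gaussian isoperimetry, with probability at least $1-e^{-s/2}$, some $z\in\mathcal K$ satisfies

$$\|\varepsilon/\sigma-z\|_2\le\sqrt{2(s/3+\log2)}+\sqrt s\le3\sqrt s.$$

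With probability at least $1-e^{-s/2}$ we also have $\|P\varepsilon\|_2\le2\sigma\sqrt s$.

On $\mathcal K$, the $j$-th largest $\psi_i$ is at most $B/\max(j,s)\le2p/\{\eta(s+j)\}$. Thus $\sigma\zeta_j^\#/\sqrt n\le(1-\eta)\lambda_{s+j}$. The lemma follows from

$$\varepsilon^TXh=\sigma\sqrt n\sum_{j\notin\mathcal S}\zeta_j(z)h_j+(\varepsilon-\sigma z)^T(I-P)Xh+\varepsilon^TPXh.\qquad\square$$

**Proof of Theorem 1.** Work on the event of Lemma 2. Put

$$r=5\sigma\sqrt{s/n},\qquad F(h)=\max(\|h\|_X,\sqrt\kappa\|h\|_2),\qquad\bar F=\eta\xi\lambda_s\sqrt{s/\kappa},$$

and $F_t=F(h^t)$. For every $h$,

$$\|h\|_X^2+\eta\Omega(h)\ge F(h)\min\{F(h),\bar F\}. \tag{A.2}$$

This is clear if $F(h)=\|h\|_X$. Otherwise $h$ lies outside the cone in (3.1). Since $\lambda_{s+j}\ge w_j\lambda_s$, we then have $\eta\Omega(h)\ge\eta\lambda_s\xi\sqrt s\|h\|_2=\bar FF(h)$.

The derivative of the objective (2.2) at $b^t$ in direction $-h^t$ is nonnegative. That is,

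$$\|h^t\|_X^2\le\varepsilon^TXh^t/n+\big\{\mathrm{Pen}_+'(b^t;-h^t)+c\beta^Th^t\big\}+c(h^t)^Th^{t-1}.$$

Lemmas 1 and 2 and (A.2) give

$$F_t\min(F_t,\bar F)\le D+rF_t+\theta F_tF_{t-1}. \tag{A.3}$$

For the Slope, (A.1) with $c=0$ bounds the derivative of the penalty by $\Lambda\|h^0\|_2-\Omega(h^0)$, where $\Lambda^2=\sum_{i\le s}\lambda_i^2\le1.5s\lambda_s^2$. Hence $\min(F_0,\bar F)\le r+\Lambda/\sqrt\kappa$. Since $\lambda_s^2\ge4\sigma^2/n$, we have $r\le2.5\lambda_s\sqrt s$. It follows that $F_0<4\lambda_s\sqrt{s/\kappa}\le\bar F$.

Let $F_*=\sqrt{D/(1-\theta)}+r/(1-\theta)$. As $D\le1.25s\lambda_s^2/c$, the condition on $\xi$ gives $F_*<\bar F$. Also $D/F_*+r\le(1-\theta)F_*$. If $F_{t-1}<\bar F$ and $F_t>F_*$, then (A.3) yields

$$\min(F_t,\bar F)\le(1-\theta)F_*+\theta F_{t-1}<\bar F.$$

By induction, $F_t<\bar F$ and $(F_t-F_*)_+\le\theta(F_{t-1}-F_*)_+$ for all $t$. Therefore $F_t\le F_*+\theta^tF_0$, which implies (3.2). $\square$

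**Proof of Theorem 2.** Let $A=1+\epsilon/4$. For $p/s$ large, the levels used for $y'$ satisfy $\lambda_s\le A\lambda_*$. Take any $c'=x(1-\epsilon)\kappa$ with $0<x<1$, and a grid point $c\in[Ac',Ac'+1/M]$. Then

$$\sum_j|\beta_j|(\lambda_s-c|\beta_j|)_+\le As\lambda_*^2\int f_{c'}\,dG_\beta,\qquad 1-\frac c\kappa\ge\Big(1-\frac\epsilon4\Big)(1-x)+\frac{\epsilon x}2\ge\frac\epsilon2.$$

Since also $c\ge1/M$, Theorem 1 applies for $\xi\ge C$. With our choice of $t$, its last two terms are at most $C'\sigma\sqrt{s/n}$. Take the infimum over $c'$ and use $A/(1-\epsilon/4)\le1+2\epsilon/3$. This shows that the candidate $b$ with the smallest prediction error satisfies

$$\|b-\beta\|_X\le\big\{(1+2\epsilon/3)R(G_\beta,(1-\epsilon)\kappa)s\lambda_*^2\big\}^{1/2}+C'\sigma\sqrt{s/n}.$$

Condition on $y'$. The noise $\varepsilon''$ in $y''$ is independent of the candidates and has level $\sigma''=\sigma\sqrt{1+\eta^{-2}}$. By a union bound, with probability at least $1-Me^{-s/2}$,

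$$\|\widehat\beta-\beta\|_X^2-\|b-\beta\|_X^2\le2\varepsilon''^TX(\widehat\beta-b)/n\le2\sigma''\sqrt{s/n}\,\|\widehat\beta-b\|_X.$$

The triangle inequality then gives $\|\widehat\beta-\beta\|_X\le\|b-\beta\|_X+2\sigma''\sqrt{s/n}$. Finally apply $(u+u')^2\le(1+\epsilon/5)u^2+(1+5/\epsilon)u'^2$. $\square$

**Proof of Proposition 3.** Choose $\delta,\nu>0$ with

$$\alpha\delta+3\sqrt\nu<(1-\gamma^2)(1-\alpha). \tag{A.4}$$

Choose $\phi_\pm>0$ so that 1 and the eigenvalues of $Q$ lie in $(\phi_-,\phi_+)$. Put $k=\lfloor\varrho s\rfloor$, $k_0=\lceil k^{1-\nu}\rceil$ and $K=k+k_0$. We build regression data from an instance of (4.2). The columns outside the blocks are independent noise and are generated directly.

*Step 1: conditioning on the response.* The entries of $y$ are independent $N(0,\sigma_y^2)$ variables, independent of $\mathcal S'$. Here $\sigma_y^2=1+\gamma K\lambda_0^2\|a\|_1\to1$, because $K\lambda_0^2\to0$.

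Given $y$ and $\mathcal S'$, rotate $\mathbb R^n$ so that $y/\|y\|_2$ is the first basis vector. The rows of the rotated design are independent Gaussian vectors with covariance

$$I_p+U(Q_1-I_m)U^T,\qquad Q_1=Q-K\gamma^2\lambda_0^2\mathbf 1\mathbf 1^T/\sigma_y^2\to Q.$$

The first row has mean $\tau1_{\mathcal S'}$ and the other rows have mean zero, where

$$\tau=\gamma\lambda_0\|y\|_2/\sigma_y^2=(1+o_P(1))\gamma\sqrt{2\log(p/s)}.$$

Let $\widetilde{\mathbb P}$ be the law of $(X,y,\mathcal S')$ in which the first row has covariance $I_p$ instead. This replaces a single $N(0,Q_1)$ vector by an $N(0,I_m)$ vector. As $m$ is fixed and $Q_1\to Q\succ0$, events with vanishing probability under $\widetilde{\mathbb P}$ have vanishing probability under $\mathbb P$. It suffices to prove the claim under $\widetilde{\mathbb P}$, which we now simulate, beginning with a draw of $y$.

*Step 2: all rows but the first.* Number the support columns of each block from 1 to $K$. In a given row, let $z_j\in\mathbb R^m$ collect the entries numbered $j$. The required covariances are

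$$\mathrm{Cov}(z_j,z_l)=I\{j=l\}I_m+B,\qquad B=(Q_1-I_m)/K.$$

Draw $z_1,\dots,z_{k_0}$ directly, and call their columns *revealed*. Put $B_1=B(I_m+k_0B)^{-1}$. Given these draws, the other $k$ vectors must have common mean $B_1\sum_{j\le k_0}z_j$ and covariances $I\{j=l\}I_m+B_1$.

Since $I_m+kB_1\to Q$, for large $p$ we can define symmetric matrices $M_\pm$ by

$$M_+^2=\frac{(1-\phi_-)I_m+kB_1}{\phi_+-\phi_-},\qquad M_-^2=I_m-M_+^2.$$

Stack $m$ unused observations from each law in (4.2) into $m\times d$ matrices $W_\pm$. Columns $j$ and $l$ of $M_-W_-+M_+W_+$ have covariance $I\{j=l\}I_m+I\{j,l\in V\}B_1$. Add $B_1\sum_{j\le k_0}z_j$ to all $d$ columns.

Repeat this independently for each of the $n_0-1$ rows, which is possible since $n_0=o(N)$. Each block now has $k_0$ revealed columns and $d$ *candidate* columns. The revealed columns and the candidates indexed by $V$ have exactly the joint law required of the support. Given all of these, the other candidates are independent, with law $N(\mu_r,I_{n_0-1})$ in block $r$. The vector $\mu_r$ is known, and $\mathbb E\|\mu_r\|_2^2=O(n_0k_0/k^2)$. Thus, with probability tending to one,

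$$\max_r\|\mu_r\|_2^2\le k^{-\nu/2}. \tag{A.5}$$

*Step 3: the first row.* Let $\Delta=\sqrt{4\nu\log k}$. In each block draw $K$ independent $N(\tau,1)$ values. The expected number above $\tau+\Delta$ is at most $Kk^{-2\nu}=o(k_0)$, so with probability tending to one there are at most $k_0$ of them.

Assign these large values, together with the first of the others, to the $k_0$ revealed columns. Discard the remaining $k$ values. Give each candidate column a fresh draw from $N(\tau,1)$ conditioned to be at most $\tau+\Delta$. Given the assigned values, the discarded ones were independent with this same conditional law. Hence the unordered entries on the $K$ support columns form an independent $N(\tau,1)$ sample, independent of the other rows.

*Step 4: the null columns.* Condition on $y$ and on all support columns, and fix a block $r$. Its $d-k$ candidates outside $V$ are independent, with a common known law. Let $P_1$ be this law conditioned on $\mu_r^Tx\le1/2$, where $x$ denotes the last $n_0-1$ entries of the column. By (A.5), replacing the law of these candidates by $P_1$ costs at most $d\exp(-k^{\nu/2}/32)=o(1)$ in total variation.

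Let $P_0=N(0,I_{n_0})$. The Gaussian likelihood ratio gives

$$dP_1/dP_0\le L_0:=4\exp(\tau^2/2+\tau\Delta).$$

Thus $P_0=L_0^{-1}P_1+(1-L_0^{-1})P_2$ for a probability measure $P_2$. Both $P_1$ and $P_2$ can be sampled by rejection, with acceptance probability at least $1/2$.

Draw $n_1\sim\mathrm{Binomial}(p_1,1/L_0)$. With probability tending to one,

$$\log\frac{p_1}{L_0d}\ge\big\{(1-\gamma^2)(1-\alpha)-3\sqrt\nu-\alpha\delta-o(1)\big\}\log p.$$

By (A.4), $n_1\ge d$ with probability tending to one. Add $n_1-(d-k)$ fresh columns from $P_1$ and $p_1-n_1$ columns from $P_2$. In random order, the $p_1$ columns outside the support are then an independent sample from $P_0$.

Shuffle each block uniformly and undo the rotation. The law in Step 2 is invariant under permutations of the support within a block, so after the shuffle the first row remains independent of the others given $y$ and $\mathcal S'$. The resulting $(X,y,\mathcal S')$ is within $o(1)$ of $\widetilde{\mathbb P}$ in total variation. The construction of $(X,y)$ does not use $V$.

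*Step 5: recovery.* Suppose that for some $c_1>0$, the event $|J\cap\mathcal S'|\ge c_1s$ has $\widetilde{\mathbb P}$-probability bounded away from zero along a subsequence. Run the algorithm on the simulated data. Let $J_0\subset\{1,\dots,d\}$ be the set of indices of candidate columns in $J$. Then $|J_0|=O(k)$, and on that event $|J_0\cap V|\ge c_1s/m-k_0$.

Take $n_0$ unused observations $A_i$ from the second law in (4.2), and compute

$$T_j=\frac1{n_0}\sum_{i=1}^{n_0}A_{ij}\sum_{l\in J_0\setminus\{j\}}A_{il}.$$

Given $J_0$ and $V$, its mean is $(\phi_+-1)I\{j\in V\}\,|(J_0\cap V)\setminus\{j\}|/k$. This is zero outside $V$ and bounded away from zero on $V$. Each summand is a product of Gaussians with variances $O(1)$ and $O(k)$. By Bernstein's inequality, all $T_j$ are within $O_P(\sqrt{k\log d/n_0})=o_P(1)$ of their means. The $k$ largest $T_j$ therefore recover $V$ with probability bounded away from zero, contradicting Hypothesis H. $\square$

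**Proof of Theorem 3.** We may take $\sigma=1$, $\mathcal U$ open and $R'>0$.

*Step 1: the profile.* By Proposition 1, choose an admissible $H$ with $\int a\,dH>R'$. If (2.5) is strict, add an atom at a large point $b$, with the mass that makes it an equality. This mass tends to zero as $b\to\infty$.

Next multiply all locations and all masses by $1-\epsilon$. Then replace the measure by $m$ atoms of equal mass $\varrho$, placed at its quantiles $a_1,\dots,a_m$. Take $\epsilon$ small, then $b$ large, then $m$ large. We obtain $m\varrho<H((0,\infty))\le1$ and, for some $\gamma<1$,

$$R'<\varrho\kappa\|a\|_2^2<\varrho\gamma\|a\|_1. \tag{A.6}$$

The measure $\varrho\sum_r\delta_{a_r}$ can be made arbitrarily close to $H$ in the weak topology. Approximating $G-H$, we can therefore find a finitely supported measure $G''$ on $(0,\infty)$, of mass $1-m\varrho$, with $\varrho\sum_r\delta_{a_r}+G''\in\mathcal U$.

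Choose $\kappa'\in(\kappa,1)$ with $\kappa'\|a\|_2^2<\gamma\|a\|_1$, and set

$$q=\gamma\mathbf 1-\kappa'a,\qquad Q=\kappa'I_m+qq^T/(q^Ta).$$

Then $Q\succeq\kappa'I_m$ and $Qa=\gamma\mathbf 1$. Use the model (4.3) with the $K$ of Proposition 3. Let $\beta''$ be a deterministic vector with $s-mK$ nonzero entries outside the blocks, whose values in units of $\lambda_0$ have limiting frequencies proportional to $G''$. Put $\beta=\beta'+\beta''$ and add $X\beta''$ to $y$. Until Step 4, we normalize $\|\cdot\|_X$ by $n_0$.

*Step 2: the design.* Fix an integer $L$, and condition on $\mathcal S$. Let $\mathcal T$ be the set of unit vectors that are $Ls$-sparse or belong to the cone in (3.1).

For $g\sim N(0,I_p)$, let $Z=p^{-1}\sum_j\exp(g_j^2/4)$. Then $(g_j^\#)^2\le4\log(p/j)+4\log Z$ and $\mathbb EZ=\sqrt2$. Hence $\mathbb E\max_j(g_j^\#/w_j)=O(\sqrt{\log p})$, and

$$\mathbb E\sup_{u\in\mathcal T}|g^Tu|=O(\sqrt{s\log p})=o(\sqrt{n_0}).$$

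The matrix deviation inequality [24, Theorem 9.1.1] states that, for a standard Gaussian $n_0\times p$ matrix $W$ and any bounded set $T$,

$$\mathbb E\sup_{u\in T}\big|\|Wu\|_2-\sqrt{n_0}\|u\|_2\big|\le C\,\mathbb E\sup_{u\in T}|g^Tu|.$$

Apply it to $T=\Sigma^{1/2}\mathcal T$, and use the Sudakov–Fernique inequality with $\|\Sigma\|=O(1)$. This gives

$$\sup_{u\in\mathcal T}\big|\|u\|_X-\|\Sigma^{1/2}u\|_2\big|=o_P(1).$$

With probability tending to one, (3.1) therefore holds with constant $(\kappa+\kappa')/2$. On the same event, $\|u\|_X\le C_0\|u\|_2$ for all $Ls$-sparse $u$, where $C_0=2\|\Sigma\|^{1/2}$ does not depend on $L$.

*Step 3: a small loss reveals the support.* We have

$$\|\beta'\|_X^2=(1+o_P(1))\varrho\gamma\|a\|_1s\lambda_0^2,\qquad\kappa\|\beta'\|_2^2=(1+o(1))\varrho\kappa\|a\|_2^2s\lambda_0^2.$$

Put $\widehat b=\widehat\beta-\beta''$, and suppose that one of the two losses in the theorem is at most $R's\lambda_0^2$. Let $\|\cdot\|$ be the corresponding seminorm, $\|\cdot\|_X$ or $\|\cdot\|_2$. By (A.6), outside an event of vanishing probability, $\|\widehat b-\beta'\|^2\le(1-\epsilon_1)\|\beta'\|^2$ for a fixed $\epsilon_1>0$.

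Let $u=X^TX\widehat b/n_0$ in the first case and $u=\widehat b$ in the second. Expanding the square gives

$$u^T\beta'\ge\big(\|\widehat b\|^2+\epsilon_1\|\beta'\|^2\big)/2\ge\sqrt{\epsilon_1}\,\|\widehat b\|\,\|\beta'\|,$$

and in particular $u\ne0$. Let $J$ index the $Ls$ largest absolute entries of $u$. By Step 2, $\|u_J\|_2\le C_0\|\widehat b\|$. Also $u^T\beta'\le\lambda_0\|a\|_\infty\|u_{\mathcal S'}\|_1$. Thus, for a constant $c_0>0$ not depending on $L$,

$$c_0\sqrt s\,\|u_J\|_2\le\|u_{\mathcal S'}\|_1\le\big(|J\cap\mathcal S'|^{1/2}+\sqrt{s/L}\big)\|u_J\|_2.$$

For $L\ge4/c_0^2$ this gives $|J\cap\mathcal S'|\ge c_0^2s/4$. By Proposition 3, this event has vanishing probability for each of the two choices of $u$.

*Step 4: normalization.* Let $\omega=(1-n_0^{-1/4})\sqrt{n/n_0}$. Replace $(X,\beta)$ by $(\omega X,\beta/\omega)$, and append $n-n_0$ zero rows with pure noise responses. An estimator for this problem, multiplied by $\omega$, is an estimator for the previous one.

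By Step 2 and chi-square tail bounds for the column norms, the new pair belongs to $\Theta(\kappa,\xi)$ with probability tending to one. Its profile lies in $\mathcal U$ for large $p$. Neither loss, measured in units of the squared threshold, decreases under the rescaling. Hence the probability in the theorem tends to one on average over our random pairs in the class, and so does its supremum. $\square$

**Proof of Theorem 4 and Corollary 1.** The lower bounds in Theorem 4 follow from Theorem 3. For the upper bounds, choose $c$ nearly attaining (2.4). The integral $\int a(A-ca)_+\,dG$ is jointly continuous in $(A,G)$, and $\lambda_s/\lambda_*\to(1-\eta)^{-2}$. Apply Theorem 1 with $\eta$ and $\mathcal U$ small. The adaptive claim follows from Theorem 2 and the upper semicontinuity of $R$.

Part (i) of the corollary follows by taking $c=\kappa/2$ in Theorem 1 and $G=\delta_{1/\kappa}$ in Theorem 3.

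For (ii) with $a>1/\kappa$, take $c\in(1/a,\kappa)$ and $\eta$ small. The first term of (3.2) then vanishes, and thresholding at $a\lambda_*/2$ makes $O_P(s/\log(p/s))$ errors. For $a<1/\kappa$, use the construction in the proof of Theorem 3 with $m=1$, $a_1=a$, $\varrho=1-\epsilon/2$ and $G''=(\epsilon/2)\delta_a$, where we may assume $\epsilon<1$. All nonzero coefficients are then at least $a\lambda_*$. Step 3 of that proof gives the claim about the losses, and Proposition 3 gives the claim about selection. $\square$

**Proof of Proposition 2.** (i) Put $x_i=A_i^Tv$ and $u_i=|x_i|+g_i$. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Given $u_i\le q$, the density of $|x_i|$ on $[0,\infty)$ is proportional to $\varphi(x)\Phi(q-x)$, and it concentrates at zero as $q\to-\infty$. Given $u_i\ge q$, it is proportional to $\varphi(x)\Phi(x-q)$, and its mass escapes to infinity as $q\to\infty$. By continuity, for each $\phi\in\{\phi_-,\phi_+\}$ there is a half-line $I_\phi$ with $\mathbb E(x_i^2\mid u_i\in I_\phi)=\phi$.

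Use half of the measurements for each $\phi$, and keep the first $N_1=\lceil c_2k\log^3k\rceil$ with $u_i\in I_\phi$. For a small constant $c_2$, there are enough with probability tending to one. Stack their vectors $A_i^T$ into a matrix $A$. Let $O$ consist of the first $N$ rows of a uniformly random $N_1\times N_1$ orthogonal matrix.

The component of $OA$ orthogonal to $v$ is standard Gaussian and independent of $OAv$. Given $Av$, the vector $OAv$ consists of $N$ coordinates of a uniform point on a sphere. By [9], its law is within $2(N+3)/(N_1-N-3)$ of $N(0,\|Av\|_2^2I_N/N_1)$ in total variation. Since $\|Av\|_2^2/N_1=\phi+O_P(N_1^{-1/2})$, the Kullback–Leibler divergence of the latter law from $N(0,\phi I_N)$ is $O_P(N/N_1)=o_P(1)$. We have thus produced the data (4.2) up to total variation $o(1)$.

(ii) Put $\pi_0=k/d$ and $\chi_j=I\{j\in V\}$. Reveal a uniformly random partition of $\{1,\dots,d\}$ into $k$ equal cells, each meeting $V$ once. Given the partition, $V$ has one uniform element in each cell, independently. It suffices to prove the bound for this prior.

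Divide the data by $\sqrt{\phi_-}$. They then have the form $Y+W$, where $W$ is standard Gaussian noise independent of $Y$. Given $V$, the rows of $Y$ are independent centered Gaussians with covariance $\{(1-\phi_-)I_d+(\phi_\pm-1)vv^T\}/\phi_-$. Rows of the first kind are orthogonal to $v$, so $Y$ determines $V$ almost surely. By Theorem 2.2 of [21], written in terms of joint cumulants,

$$\mathbb E(f-\chi_1)^2\ge\pi_0-\sum_{q=0}^{D_0}\frac1{q!}\sum_{e_1,\dots,e_q}\mathrm{cum}(\chi_1,Y_{e_1},\dots,Y_{e_q})^2,$$

where the $e_i$ range over the entries of $Y$. The term $q=0$ is $\pi_0^2$, and the odd terms vanish.

For $q=2\ell$, condition on $V$ and apply the law of total cumulance. Each cumulant becomes a sum over the $(2\ell-1)!!$ pairings of the entries. Only pairs within a row contribute, and the constant part of each covariance drops out. By Cauchy–Schwarz and $((2\ell-1)!!)^2\le(2\ell)!$, the term of order $2\ell$ is at most

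$$(CN/k^2)^\ell\sum_{j_1,\dots,j_{2\ell}}\mathrm{cum}\big(\chi_1,\chi_{j_1}\chi_{j_2},\dots,\chi_{j_{2\ell-1}}\chi_{j_{2\ell}}\big)^2.$$

By the moment formula, each cumulant here is at most $(\ell+1)^{\ell+1}\pi_0^b$ in absolute value, where $b$ is the number of distinct indices among $1,j_1,\dots,j_{2\ell}$. By independence of the cells, it vanishes unless the $\ell$ pairs connect all the cells involved. Hence at most $\ell$ cells occur besides that of index 1.

Sum $\pi_0^{2(b-1)}$ by choosing the indices in order. A repeated index contributes total weight at most $2\ell$. A new index in a cell already used contributes at most $2\ell\pi_0$. An index in a new cell contributes at most $d\pi_0^2=k^2/d$, and this occurs at most $\ell$ times. The sum is therefore at most $(4\ell+1)^{2\ell}\max(1,k^2/d)^\ell$.

The term of order $2\ell\le D_0$ is thus at most $\pi_0^2\{C'D_0^4N/\min(d,k^2)\}^\ell$. Summing over $\ell\ge1$ gives $o(\pi_0^2)$. $\square$
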